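# Stochastic Bisimilarity and Symmetry in Networked Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many factored Markov decision processes (MDPs) describe networks of identical components. States that differ by an automorphism of the network can be aggregated. Stochastic bisimilarity is defined without reference to the network, however, and might aggregate far more. We prove that it does not for a broad class of networks with a single Boolean fluent per component. The class contains all but finitely many rings, tori and hypercubes, and all connected regular graphs of large degree without 4-cycles. When the fluents sit on links, it contains all connected regular graphs of large degree. The dynamics covered include the SIS epidemic with spontaneous infection, at all positive rates, and a standard machine-maintenance model, at almost all parameter values. For these models the minimal model is exactly the quotient by the automorphism group, and it has at least $2^{0.999n}$ states when there are $n$ fluents. We also obtain a dichotomy for relational MDPs whose states are arbitrary graphs. The proof shows that if bisimilarity agrees with symmetry around one suitable state, then the two agree everywhere.

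## 1 Introduction

A network of $n$ machines, each working or broken, has $2^n$ states and a very short description. Model minimization [Givan *et al.*, 2003] tries to exploit the short description. It merges stochastically bisimilar states and passes the resulting *minimal model* to a conventional solver. The value of the method depends on how large that model is.

Givan, Dean and Greig distinguish two sources of aggregation. Some states can be merged because of the structure of the conditional probability tables. Others can be merged only because of coincidences among the numbers in those tables. Their efficient splitting operations ignore coincidences, and they prove that exact minimization is NP-hard.

In a network of identical components the same numbers appear in every table, so coincidences are to be expected. One kind is well understood: automorphisms of the network yield bisimulations [Ravindran and Barto, 2001][Simon *et al.*, 2011]. We ask whether there are any others.

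The question is difficult because a bisimulation matches two states one transition at a time. It may use a different correspondence between components at each step, and nothing in the definition combines these correspondences into one permutation. The reconstruction conjectures of graph theory face the same obstacle.

We make three contributions. First, we reduce the question, for several standard dynamics, to a question about one partition of the Boolean cube. Second, we prove that this partition consists of the orbits of the automorphism group whenever the network is *admissible*, a condition on degrees and common neighbors defined in Section 4.1. This identifies the minimal model and turns bisimilarity testing into graph isomorphism testing. Third, we treat MDPs whose states are all the graphs on a set of objects. Under independent link noise and a generic link cost, every reward built from small subgraph counts either depends only on the number of links or forces all non-isomorphic states apart.

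We do not settle the question for every network. Admissibility involves a large absolute constant, and it does not cover trees or general graphs of degree three.

Section 2 fixes the models and Section 3 introduces the partition of the cube. Section 4 states the main theorem and derives it from four intermediate results. Section 5 treats relational MDPs and earlier work. Proofs not given in the text are in the appendix.

## 2 Background Material

### 2.1 Markov Decision Processes and Stochastic Bisimulation

An MDP $\langle Q,A,T,R\rangle$ has finite sets of states and actions, transition probabilities $T(x,\alpha,y)$, and a real reward $R(x)$. Given a partition of $Q$, a *block function* is a real function that is constant on every block. The partition is *stable* under $\alpha$ if $x\mapsto\sum_yT(x,\alpha,y)f(y)$ is a block function whenever $f$ is.

A *stochastic bisimulation* is a partition that is stable under all actions and has $R$ as a block function. There is a coarsest one, *stochastic bisimilarity*, and its quotient is the minimal model [Givan *et al.*, 2003].

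### 2.2 Network MDPs

Let $G$ be a simple graph whose vertex set $V$ consists of $n$ Boolean fluents. A state is the set $x\subseteq V$ of fluents that are on. We write $\oplus$ for symmetric difference and $x\oplus v$ for $x\oplus\{v\}$. Let $b_x(v)$ be the number of neighbors of $v$ in $x$, and let $e(x)$ be the number of edges inside $x$. We consider three kinds of action.

1. **Epidemic.** At most one fluent changes. Each $v\in x$ turns off with probability $\mu$, and each $v\notin x$ turns on with probability $\lambda+\beta b_x(v)$, where $\mu,\lambda,\beta>0$. This is the uniformized SIS process with spontaneous infection.
2. **Waiting.** The fluents change independently, from off to on with probability $p$ and from on to off with probability $q$. Here $p,q>0$ and $p+q<1$.
3. **Maintenance.** This is like waiting, except that a fluent with $j$ neighbors off turns off with probability $q+\theta j$, where $\theta>0$. It is a version of the SysAdmin domain [Guestrin *et al.*, 2003]. We require $(p,q,\theta)$ to be *generic*: it must avoid a finite union of proper algebraic sets, depending on $G$, specified in the proof of Theorem 1.

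**Definition 1:** A *network MDP* on $G$ is an MDP on the subsets of $V$ whose reward determines $|x|$, and which has an epidemic action, a maintenance action, or a waiting action together with a reward that also determines $e(x)$.

Any further actions are unrestricted. We call the MDP *symmetric* if its reward and each of its actions are invariant under $\mathrm{Aut}(G)$.

## 3 Equivalence Notions for Network MDPs

A partition of the subsets of $V$ is *equitable* if, whenever $x$ and $x'$ share a block, there is a bijection $v\mapsto v'$ of $V$ such that $x\oplus v$ and $x'\oplus v'$ always share a block. Equivalently, the partition is stable under the random walk on the cube.

**Definition 2:** *Flip equivalence*, written $\approx$, is the coarsest equitable partition for which $|x|$ and $e(x)$ are block functions. Its blocks are *classes* and its block functions are *class functions*.

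The orbits of $\mathrm{Aut}(G)$ form one such partition, so every class is a union of orbits. Flip equivalence bounds the aggregation available in any network MDP.

**Theorem 1:** Every stochastic bisimulation of a network MDP refines flip equivalence.

Although it is defined by single flips, flip equivalence also respects moves that change many fluents at once.

**Theorem 2:**

(a) If $f$ is a class function, so are $x\mapsto\sum_{y\subseteq x}f(y)$ and $x\mapsto\sum_{y\supseteq x}f(y)$.

(b) If $x\approx x'$ and $B$ is a class, there is a bijection $y\mapsto y'$ of $B$ with $x\oplus y\approx x'\oplus y'$ for all $y\in B$.

(c) If $u\ne v$ and $\{u,v\}\approx\{u',v'\}$, then $G$ has equally many $u$–$v$ walks and $u'$–$v'$ walks of each length.

## 4 Model Minimization in Networks

### 4.1 The Main Theorem

For a graph $H$, let $\delta$ and $\Delta\ge2$ be its minimum and maximum degrees. Let $\kappa\ge1$ bound the number of common neighbors of two distinct vertices. Throughout, $C$ is a sufficiently large absolute constant.

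A *scaffold* for $G$ is a graph $H$ on $V$ whose edge set is a union of classes. The graph $G$ is a scaffold for itself. By Theorem 2(c), so is any graph defined by a condition on walk counts in $G$, such as a condition on distance.

**Definition 3:** The graph $G$ is *admissible* in either of two cases.

- **Node case.** $G$ has a connected scaffold $H$ with $\delta\ge C\kappa^2\ln^2\Delta$.
- **Link case.** $G$ is the line graph of a connected graph $H$ with $\delta\ge C\ln^2\Delta$. The fluents are then the links of $H$.

Neither inequality involves $n$, so networks of bounded degree can be admissible.

**Theorem 3:** For some constant $d_0$, the following graphs are admissible:

(a) connected regular graphs of degree at least $d_0$ with no 4-cycle;

(b) line graphs of connected regular graphs of degree at least $d_0$;

(c) all but finitely many tori $\mathbb Z_N^k$ with $N\ge2$ and $k\ge1$, a family that includes rings and hypercubes.

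Our main result is the following.

**Theorem 4:** If $G$ is admissible, two states are flip equivalent if and only if an automorphism of $G$ carries one to the other.

**Corollary 4.1:** Let $M$ be a network MDP on an admissible graph $G$.

(a) Stochastically bisimilar states of $M$ differ by an automorphism of $G$.

(b) The minimal model of $M$ has at least $2^{0.999n}$ states.

(c) If $M$ is symmetric, its minimal model is exactly its quotient by $\mathrm{Aut}(G)$.

In case (c), testing bisimilarity means testing isomorphism of two vertex-colored copies of $G$. This takes quasipolynomial time in $n$ [Babai, 2016], and polynomial time if $G$ has bounded degree [Luks, 1982].

For the proof, we call the vertices of $H$ *sites*. The *scope* $S_u\subseteq V$ of a site $u$ is its $H$-neighborhood in the node case and its set of incident links in the link case. In the link case we put $\kappa=1$. In both cases, scopes have between $\delta$ and $\Delta$ fluents, and distinct sites have scopes sharing at most $\kappa$ fluents.

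Let $\Gamma$ be $\mathrm{Aut}(G)$ in the node case and $\mathrm{Aut}(H)$ in the link case. It acts on fluents by automorphisms of $G$ and on sites by automorphisms of $H$. Write $x^\gamma=\{v:\gamma(v)\in x\}$. A state is *determined* if its class is a single $\Gamma$-orbit. We must show that every state is determined.

### 4.2 From One State to All States

An undetermined state nearest to a given state forces two orbits to crowd around that state.

**Theorem 5:** Let $m$ be any state, and let $y$ be an undetermined state minimizing $r=|y\oplus m|$. Put $D=y\oplus m$, and choose $y'\approx y$ outside the orbit of $y$. Then for each $a\subseteq D$, the orbit of $y$ or of $y'$ contains a state $z$ with
$$|z\oplus m|=r\quad\text{and}\quad(z\oplus m)\cap D=a.$$

For $m=\emptyset$ this is essentially the lemma of [Nash-Williams, 1978] on edge reconstruction. The empty state is fixed by every automorphism, which limits what can be deduced there. Flip equivalence allows fluents to be turned on as well as off, so we may instead choose a highly asymmetric center.

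### 4.3 Legible States

We need a center that is determined, along with all states one flip away from it. The *load* of a site $u$ in a state $x$ is $a_x(u)=|x\cap S_u|$. Its *signature* is the multiset of loads of its $H$-neighbors. In the link case, only neighbors joined to $u$ by a link in $x$ are included.

**Definition 4:** A state $x$ is *legible* if

1. $a_x(u)\le|S_u|/3$ for every site $u$,
2. exactly one site has load at most 1, and
3. distinct sites with a common $H$-neighbor have different signatures.

**Theorem 6:** In an admissible network, every legible state is determined.

The idea is that flipping all of $S_u$ makes $u$ the only heavily loaded site, and flipping it again restores the state. This lets us mark sites without any additional fluents.

### 4.4 Choosing the Center

Fix $\varepsilon=10^{-4}$. The next two theorems assume that the network is admissible.

**Theorem 7:** Let $D$ be a set of $r$ fluents. The elements of $\Gamma$ that move at most $s$ fluents have at most $\exp(2\varepsilon s+\varepsilon r)$ distinct restrictions to $D$.

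**Theorem 8:** There is a state $m$ such that

(a) $m$ and all the states $m\oplus v$ are legible, and

(b) $|m^\gamma\oplus m|\ge s/48$ whenever $\gamma\in\Gamma$ moves $s$ fluents.

**Proof of Theorem 4:** Take $m$ from Theorem 8, and suppose some state is undetermined. Apply Theorem 5. By Theorem 6 we have $r\ge2$.

Consider either of the two orbits, and suppose it contains states $z$ and $z^\gamma$ at distance $r$ from $m$. Then
$$|m^\gamma\oplus m|\le|m^\gamma\oplus z^\gamma|+|z^\gamma\oplus m|=2r,$$
so $\gamma$ moves at most $96r$ fluents. For fixed $z$, the set $z^\gamma\cap D$ depends only on the restriction of $\gamma$ to $D$. By Theorem 7, the states of the two orbits at distance $r$ from $m$ therefore show at most $2\exp(193\varepsilon r)$ patterns on $D$. This is less than $2^r$, contradicting Theorem 5.

So every class is a $\Gamma$-orbit. Every $\Gamma$-orbit lies in an $\mathrm{Aut}(G)$-orbit, which lies in a class, so the three partitions coincide. ■

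**Proof of Corollary 4.1:** Part (a) combines Theorems 1 and 4. Theorem 7 with $D=V$ and $s=n$ shows that an orbit has at most $\exp(3\varepsilon n)\le2^{n/1000}$ states, which gives (b). The orbits of a symmetric MDP form a stochastic bisimulation, which gives (c). ■

## 5 Extensions and Related Work

### 5.1 Relational MDPs

Take $H=K_N$ in the link case. A state is then an arbitrary graph on $N$ objects, that is, an interpretation of one symmetric binary predicate. Here the reward need not reveal $e(x)$.

**Theorem 9:** Let $N$ be sufficiently large. Consider an MDP on the graphs with $N$ labeled vertices that has a waiting action and reward $R_0(x)-c|x|$. Suppose $R_0$ is a linear combination of counts of (not necessarily induced) subgraphs with at most $N/10$ edges each. For all but finitely many $c$, either $R_0$ is a function of $|x|$, or no two non-isomorphic graphs are stochastically bisimilar.

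When waiting is the only action, the minimal model thus has either $\binom N2+1$ states or one state for every unlabeled graph. A reward for triangles, for example, gives the second alternative.

### 5.2 Other Related Work

The closest earlier result is that of [Simon *et al.*, 2011], who prove that automorphism orbits give an exact lumping of SIS epidemics. Corollary 4.1 supplies a converse on admissible networks, in the presence of spontaneous infection. [Ravindran and Barto, 2001] incorporate symmetry into model minimization, and [KhudaBukhsh *et al.*, 2018] use local symmetries for approximate lumping. [Cardelli *et al.*, 2021] compute the coarsest lumping of a reaction network among those induced by partitions of its species. Our result ranges over all partitions of the state space that respect the reward. For general factored MDPs, even testing a proposed partition is intractable [Goldsmith and Sloan, 2000].

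Several ideas in the proof come from elsewhere:

- Theorem 5 and the counting argument that uses it descend from [Lovász, 1972], [Müller, 1977] and [Nash-Williams, 1978], and from the version for group actions in [Alon *et al.*, 1989].
- The Fourier argument for Theorem 2 is standard in the algebraic theory of the cube; see [Go, 2002].
- Identifying vertices through degrees follows [Babai *et al.*, 1980] and [Czajka and Pandurangan, 2008].
- Encoding an automorphism by its values on a random set follows [Babai, 1981], and breaking symmetry by a random coloring follows [Russell and Sundaram, 1998].

[Egrot and Hirsch, 2020] relate games played on vertex subsets to reconstruction. Flip equivalence can be viewed as a counting game of that kind with a single subset.

## 6 Conclusion

On admissible networks, exact model minimization finds no aggregation beyond symmetry, and the minimal model remains exponentially large. This limit holds for every representation of blocks and every splitting procedure. We leave open whether flip equivalence agrees with symmetry on every graph, and whether spontaneous infection is needed in the epidemic model.

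## Appendix

Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C$. Admissibility forces $\delta$ and $\Delta$ to be large when $C$ is large. We use the Chernoff bounds, in particular that a sum of independent bits with mean $\nu$ is at most $\nu/2$ with probability at most $\exp(-\nu/8)$.

Define
$$(\mathcal Df)(x)=\sum_{v\in x}f(x\oplus v),\qquad(\mathcal Uf)(x)=\sum_{v\notin x}f(x\oplus v).$$
A partition with $|x|$ as a block function is equitable exactly when $\mathcal D$ and $\mathcal U$ both preserve block functions. Summation over subsets is the operator $\sum_k\mathcal D^k/k!$, and summation over supersets is $\sum_k\mathcal U^k/k!$.

**Lemma 1.1:** A partition that has $|x|$ as a block function and is stable under a waiting action is equitable.

**Proof:** Let $\mathcal L$ be the generator in which fluents independently turn on at rate $p$ and off at rate $q$. Products of one-fluent eigenvectors diagonalize both $\mathcal L$ and the waiting action. The respective eigenvalues are $-k(p+q)$ and $(1-p-q)^k$, for $0\le k\le n$. The latter are distinct, so $\mathcal L$ is a polynomial in the transition matrix and preserves block functions.

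For a block $B$ of $k$-element states, $\mathcal L1_B$ equals $p\,\mathcal U1_B$ on states of size $k-1$ and $q\,\mathcal D1_B$ on states of size $k+1$. Hence $\mathcal U1_B$ and $\mathcal D1_B$ are block functions. ■

**Proof of Theorem 1:** We show that the bisimulation is equitable and has $e$ as a block function. For a waiting action, Lemma 1.1 and the assumption on the reward give this.

For the other actions, let $\mathrm{cut}(x)$ count the edges leaving $x$. Suppose $\mathrm{cut}$ is a block function and $\mathcal D$ preserves block functions. Summing over the singleton subsets of $x$ then shows that
$$2e(x)=\sum_{v\in x}\mathrm{cut}(\{v\})-\mathrm{cut}(x)\tag{1}$$
is a block function.

*Epidemic.* All downward transitions have probability $\mu$, so $\mathcal D$ preserves block functions. The total upward probability $\lambda(n-|x|)+\beta\,\mathrm{cut}(x)$ is a block function, so (1) applies. Every upward transition from a block $B$ to a block $B'$ now has the same positive probability $\lambda+\beta(e(B')-e(B))$. Dividing by it shows that $\mathcal U$ preserves block functions.

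*Maintenance.* Stability of a fixed partition is a system of polynomial equations in $(p,q,\theta)$. For each partition whose system does not hold identically, exclude its solution set. This defines genericity. Our bisimulation is then also stable at $(p,q,0)$, so it is equitable by Lemma 1.1. The expected size of the next state is $p(n-|x|)+(1-q)|x|-\theta\,\mathrm{cut}(x)$. This is a block function, so (1) applies. ■

**Proof of Theorem 2:** Part (a) follows from the formulas for summation above.

For (b), the Fourier transform satisfies
$$\sum_y(-1)^{|x\cap y|}f(y)=\sum_{z\subseteq x}(-2)^{|z|}\sum_{y\supseteq z}f(y),$$
so it preserves class functions. It is its own inverse up to a scalar, and pointwise products preserve class functions. Hence so does the convolution $(f*g)(x)=\sum_yf(y)g(x\oplus y)$. For classes $B$ and $B'$, the number of $y\in B$ with $x\oplus y\in B'$ is therefore a class function of $x$. This proves (b).

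For (c), call a symmetric matrix $P$ *visible* if $P_{uu}$ depends only on the class of $\{u\}$, and $P_{uv}$ only on the class of $\{u,v\}$. Let $f_P$ equal $P_{uv}$ on each pair $\{u,v\}$ and zero on all other states. For $u\ne v$,
$$(PP'+P'P)_{uv}=(f_P*f_{P'})(\{u,v\})+(P_{uu}+P_{vv})P'_{uv}+(P'_{uu}+P'_{vv})P_{uv},$$
$$(PP'+P'P)_{uu}=2P_{uu}P'_{uu}+2\,\mathcal U(f_Pf_{P'})(\{u\}).$$
Thus $PP'+P'P$ is visible whenever $P$ and $P'$ are. The adjacency matrix is visible, so all its powers are. ■

**Proof of Theorem 3:** Parts (a) and (b) follow directly from Definition 3. A torus $\mathbb Z_N^k$ is regular of degree at least $k$ and has $\kappa\le2$. It is therefore admissible once $k$ exceeds a constant.

Now fix a large constant $t$, and let $N>4^t$ with $k$ arbitrary. Join two vertices in $H$ if their distance lies in $\{1,4,\dots,4^{t-1}\}$ and they have a unique shortest path. This is a connected scaffold of degree $2kt$. Its edges are the displacements $\pm4^i$ along a single axis.

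Since $N>4^t$, two sums of two such displacements agree modulo $N$ only if they agree over the integers. A nonzero sum determines its two terms up to order. This is clear for terms on different axes. On one axis, an odd 2-adic valuation identifies a sum of two equal terms. Otherwise the valuation gives the smaller exponent, and the odd part modulo 4 gives the sign of that term. Hence $\kappa\le2$, and the torus is admissible. Only finitely many pairs $(N,k)$ remain. ■

**Proof of Theorem 5:** Let $f$ be the uniform distribution on the orbit of $y$ minus the uniform distribution on the orbit of $y'$. It is $\Gamma$-invariant and orthogonal to every class function. Put
$$g_t(x)=\sum_zf(z)\,t^{|x\oplus z|}.$$
The symmetric kernel $t^{|x\oplus z|}$ commutes with $\Gamma$. It also preserves class functions, since it is convolution with $t^{|x|}$. So $g_t$ is $\Gamma$-invariant and sums to zero on each class. It therefore vanishes at every determined state, and in particular at $m\oplus b$ for every $b\subsetneq D$.

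For $a\subseteq D$, define the polynomial
$$h_t(a)=\sum_{z:\,(z\oplus m)\cap D=a}f(z)\,t^{|(z\oplus m)\setminus D|}.$$
Then $g_t(m\oplus b)=\sum_at^{|a\oplus b|}h_t(a)$ for all $b\subseteq D$. For $|t|<1$, the matrix $(t^{|a\oplus b|})$ has inverse $((-t)^{|a\oplus b|}(1-t^2)^{-r})$, as one checks a coordinate at a time. Only $b=D$ contributes, so
$$h_t(a)=g_t(y)\,(-t)^{r-|a|}(1-t^2)^{-r}.$$
Since $g_0(y)=f(y)\ne0$, the coefficient of $t^{r-|a|}$ in $h_t(a)$ is nonzero. Some $z$ in the support of $f$ thus has $(z\oplus m)\cap D=a$ and $|(z\oplus m)\setminus D|=r-|a|$. ■

**Lemma 6.1:** The family of scopes is a union of classes. The multiset of pairs $(|S_u|,a_x(u))$ over all sites $u$ depends only on the class of $x$.

**Proof:** *Node case.* By Theorem 2(a), the number of $H$-edges inside $x$ and the sum of the $H$-degrees over $x$ are class functions. Comparing these two functions, $|x|$ and $e(x)$ before and after a flip shows that the classes of $x$ and $x\oplus u$ determine the *profile*
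$$\big(1_x(u),\ |S_u|,\ a_x(u),\ b_x(u)\big).$$
By equitability, the multiset of profiles depends only on the class of $x$. A state $x$ is a scope exactly when some site has $|S_u|=a_x(u)=|x|$.

*Link case.* Four or more pairwise adjacent links share an endpoint. So the scopes are the maximal sets $x$ with $|x|\ge4$ and $e(x)=\binom{|x|}2$, and these form a union of classes. Apply Theorem 2(b) to each class of scopes, and use $|x\oplus S_u|=|x|+|S_u|-2a_x(u)$. ■

**Proof of Theorem 6:** Let $x$ be legible and let $x'\approx x$. By Lemma 6.1, $x'$ also satisfies condition 1 of Definition 4. Distinct sites have distinct scopes, so Lemma 6.1 and Theorem 2(b) give:

(∗) If $y\approx y'$, there is a bijection $v\mapsto v'$ of the sites with $y\oplus S_v\approx y'\oplus S_{v'}$.

Call a site *heavy* if its load exceeds half the size of its scope. The number of heavy sites is a class function. For a set $W$ of at most three sites, let $x_W$ be $x$ with each scope $S_w$, $w\in W$, flipped in turn. Since $\delta\ge24\kappa$, the heavy sites of $x_W$ are exactly those in $W$, even after one further fluent is flipped. The same holds for $x'_W$.

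Give each site $u$ the colors $c(u)$ and $c'(u)$, defined as the classes of $x_{\{u\}}$ and $x'_{\{u\}}$. By (∗), $c$ and $c'$ use each color equally often.

In the node case, the *type* of a pair of sites records whether they are adjacent in $G$ and whether they are adjacent in $H$. In the link case, it records whether they are unlinked, joined by a link that is on, or joined by a link that is off.

*Step 1: Suppose $u\ne v$ and $x_{\{u,v\}}\approx x'_{\{u',v'\}}$. Then $\{c(u),c(v)\}=\{c'(u'),c'(v')\}$ as multisets, and $\{u,v\}$ has the same type in $x$ as $\{u',v'\}$ has in $x'$.*

The only scope flips of $x_{\{u,v\}}$ that leave one heavy site lead to $x_{\{u\}}$ and $x_{\{v\}}$. So (∗) gives the first claim.

In the link case, the quantity
$$|x_{\{u,v\}}|-|x_{\{u\}}|-|x_{\{v\}}|+|x|$$
equals $0$, $2$ or $-2$ according to the type. By the first claim it equals its primed counterpart.

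In the node case, put $y=x_{\{u,v\}}$ and $y'=x'_{\{u',v'\}}$. The flip of $u$ in $y$ is matched in $y'$ by the flip of a fluent with the same profile. That fluent is heavy, so it is $u'$ or $v'$. The sum of $b_y(w)$ over the heavy sites $w$ is a class function of $y$, and flipping $u$ changes it exactly when $u$ and $v$ are adjacent in $G$. The same argument with $a_y$ in place of $b_y$ handles adjacency in $H$.

*Step 2: If $c(u)=c'(u')$, there is a bijection $v\mapsto v'$ of the sites, sending $u$ to $u'$, such that $c(v)=c'(v')$ and the pairs $\{u,v\}$ and $\{u',v'\}$ have the same type.*

Apply (∗) to $x_{\{u\}}\approx x'_{\{u'\}}$. Counting heavy sites shows that $u$ is matched with $u'$, and Step 1 applies to every other site.

In the node case, the profile of the unique heavy site also gives $1_x(u)=1_{x'}(u')$. In both cases it follows that equally colored sites have equal loads. A second application shows that they have equal signatures.

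*Step 3: The coloring $c$ is injective.*

Use Step 2 with $x'=x$. The site of load at most 1 has a unique color. Suppose $u$ has a unique color, $v$ is an $H$-neighbor of $u$, and $c(w)=c(v)$. Then $w$ has an $H$-neighbor of color $c(u)$, so $w$ is adjacent to $u$. It also has the signature of $v$, so legibility gives $w=v$. Since $H$ is connected, all colors are unique.

Thus $c'$ is injective too, and $\pi=(c')^{-1}\circ c$ is a permutation of the sites. Every bijection in Step 2 equals $\pi$. So $\pi$ preserves all types, belongs to $\Gamma$, and carries $x$ to $x'$. ■

For the next two proofs we divide each $\gamma\in\Gamma$ into pieces. Let $L$ be a connected component of the subgraph of $H$ induced by the sites that $\gamma$ moves. In the node case put $K=L$. In the link case let $K$ consist of the links that meet $L$ and are moved by $\gamma$. We call $(K,\gamma|_K)$ a *piece* of size $|K|$. The pieces of $\gamma$ partition the fluents that it moves, and the inverse of a piece is a piece of $\gamma^{-1}$.

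**Lemma 7.1:** Every piece has size at least $\delta/4$. Each fluent lies in at most $\exp(\varepsilon j)$ pieces of size $j$.

**Proof:** Consider a piece of size $j$. We first find a set $Y\subseteq L$ with three properties: $|Y|=O(j\kappa\ln\Delta/\delta)$, every site of $L$ is within distance 1 of $Y$, and $\gamma|_Y$ determines the piece.

*Link case.* At a moved site, at most one link is fixed. Hence $j\ge(\delta-1)|L|/2\ge\delta|L|/4$. Take $Y=L$. It determines the piece because every site adjacent to $L$ and outside it is fixed.

*Node case.* A fixed neighbor of a moved site $u$ is a common neighbor of $u$ and $\gamma(u)$. Each site of $L$ therefore has at least $\delta-\kappa\ge\delta/2$ neighbors in $L$, and $j\ge\delta/2$.

Put each site of $L$ into $Y$ independently with probability $\tau=32\kappa\ln\Delta/\delta$. A given site of $L$ has at most $\kappa$ chosen neighbors with probability at most $\Delta^{-2}$. For each site where this happens, add all its neighbors in $L$. The expected final size is at most $j(\tau+1/\Delta)\le2\tau j$. So some $Y$ of at most this size gives every site of $L$ more than $\kappa$ neighbors in $Y$.

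If any site $v$ has more than $\kappa$ neighbors in $Y$, then $\gamma(v)$ is the unique common neighbor of their images. The moved sites among these $v$ are exactly those of $L$. Thus $\gamma|_Y$ determines the piece.

*Counting.* Since $L$ is connected, $Y$ is connected by steps of length at most 3. Traversing a spanning tree lists $Y$ in a sequence of fewer than $2|Y|$ sites, with consecutive sites at distance at most 3. We may start within distance 2 of the given fluent, or of a specified endpoint of it. There are $\Delta^{O(|Y|)}$ such sequences. Once the image of one entry is known, there are $\Delta^{O(|Y|)}$ possible image sequences.

If $L$ is not the set of all sites, it has a fixed neighbor, so some entry moves a distance of at most 4. Otherwise there are at most $(\Delta+1)|Y|$ sites altogether. Either way, there are $\Delta^{O(|Y|)}$ choices for one entry and its image. The number of pieces is therefore $\exp(O(j\kappa\ln^2\Delta/\delta))=\exp(O(j/C))$. ■

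**Proof of Theorem 7:** Order $D$, and assign each piece of $\gamma$ that meets $D$ to its first fluent in $D$. The restriction of $\gamma$ is then determined by a list giving, for each fluent of $D$, either nothing or one piece containing it. The sizes of the listed pieces sum to at most $s$.

Give a list of total size $j$ the weight $\exp(-2\varepsilon j)\ge\exp(-2\varepsilon s)$. By Lemma 7.1, the number of lists is at most
$$\exp(2\varepsilon s)\Big(1+\sum_{j\ge\delta/4}\exp(-\varepsilon j)\Big)^r\le\exp(2\varepsilon s+\varepsilon r).\ ■$$

For Theorem 8, fix a site $\rho$ and call the fluents in $S_\rho$ *frozen*. Choose $m$ at random by leaving the frozen fluents off and turning every other fluent on independently with probability $1/4$.

**Lemma 8.1:** Let $y$ be $m$, or $m\oplus z$ for a fixed fluent $z$. Two given distinct sites $u$ and $v$ have equal signatures in $y$ with probability at most $\Delta^{-40}$.

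**Proof:** Put $t=\lceil300\ln\Delta\rceil$. By admissibility, $\kappa t/\sqrt\delta$ is smaller than any desired constant. In each case we choose sites $w_1,\dots,w_t$, unfrozen fluents $z_1,\dots,z_t$, and disjoint sets $P_i\subseteq S_{w_i}$, each consisting of at least $\delta/2$ further unfrozen fluents. Let $\xi$ be an indeterminate.

*Node case.* Let $J=S_u\cup S_v$. We choose the $z_i$ outside $\{u,v\}$, so each set $J_i=S_{z_i}\cap J$ has at most $2\kappa$ elements. At step $i$, take $w_i\in S_u\setminus S_v$, different from $\rho$ and outside the earlier sets $J_{i'}$. Then take an unfrozen $z_i\in S_{w_i}\setminus\{u,v\}$ with no neighbor in those earlier sets. At most $2+\kappa+2\kappa^2t<\delta$ candidates are excluded. The $J_i$ are disjoint, and $w_i\in J_i$.

Put $J^*=\bigcup_iJ_i$. Obtain $P_i$ from $S_{w_i}$ by removing the frozen fluents, all the $z_{i'}$, and the scopes of the other sites of $J^*$. Then $|P_i|\ge\delta-\kappa-t-2\kappa^2t\ge\delta/2$.

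Let $a^\circ(w)$ be the load of $w$ without counting $z_1,\dots,z_t$. Equality of the signatures says that $\sum_{w\in S_u}\xi^{a_y(w)}=\sum_{w\in S_v}\xi^{a_y(w)}$. Each site of $J$ is adjacent to at most one $z_i$, so this reads
$$g_0(\xi)+\sum_{i=1}^t1_y(z_i)\,g_i(\xi)=0,\tag{2}$$
where none of the polynomials $g_0,\dots,g_t$ depends on the bits $1_y(z_i)$, and
$$g_i(\xi)=(\xi-1)\sum_{w\in J_i}\big(1_{S_u}(w)-1_{S_v}(w)\big)\,\xi^{a^\circ(w)}\qquad(i\ge1).$$

*Link case.* We may assume $u\ne\rho$. Choose distinct neighbors $w_i\notin\{v,\rho\}$ of $u$. Put $z_i=uw_i$ and $J^*=\{w_1,\dots,w_t\}$. Let $P_i$ consist of the links from $w_i$ to sites outside $J^*\cup\{u,v,\rho\}$. Let $a^\circ(w)$ be the load of $w$ without counting links to $u$ or $v$.

Equal signatures have equal size, so $a_y(u)=a_y(v)$, and a link $uv$ contributes equally to both signatures. So does a site joined in $y$ to both $u$ and $v$. Equality therefore implies
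$$\sum_{w\ne u,v}\big(1_y(uw)-1_y(vw)\big)\,\xi^{a^\circ(w)}=0.$$
This has the form (2), with $g_i(\xi)=\xi^{a^\circ(w_i)}$ for $i\ge1$.

*Both cases.* Reveal first all fluents other than the $z_i$ and those in the $P_i$. Then reveal $P_1,\dots,P_t$ in order. Among the values of $a^\circ$ on $J^*$, the set $P_i$ affects only $a^\circ(w_i)$. Call $i$ *fresh* if $a^\circ(w_i)\ne a^\circ(w)$ for every $w\in J^*\setminus\{w_i,\dots,w_t\}$.

Given the past, $a^\circ(w_i)$ takes any one value with probability $O(\delta^{-1/2})$. So $i$ fails to be fresh with conditional probability $O(\kappa t/\sqrt\delta)\le1/16$. At least $t/2$ indices are therefore fresh, except with probability at most $2^t16^{-t/2}=2^{-t}$.

The polynomials $g_i$ with $i$ fresh are linearly independent. Indeed, after the common factor $\xi-1$ is removed in the node case, the monomial $\xi^{a^\circ(w_i)}$ occurs in $g_i$ and in none of $g_1,\dots,g_{i-1}$. Once the other bits are revealed, at most one assignment to the fresh bits $1_y(z_i)$ satisfies (2). The total probability is at most $2^{-t}+(3/4)^{t/2}\le\Delta^{-40}$. ■

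**Lemma 8.2:** For a piece $(K,\gamma|_K)$ of size $j$, the probability that fewer than $j/48$ fluents $v\in K$ have $1_m(v)\ne1_m(\gamma(v))$ is at most $\exp(-j/192)$.

**Proof:** We first show that at most $j/2$ fluents $v\in K$ have both $v$ and $\gamma(v)$ frozen. If $\gamma$ moves $\rho$, these fluents lie in two different scopes, so there are at most $\kappa$ of them.

Suppose $\gamma$ fixes $\rho$. In the link case, $|K\cap S_\rho|\le|L|\le4j/\delta$. In the node case, each site of $K\cap S_\rho$ has at least $\delta/2$ neighbors in $K$, while each site of $K$ has at most $\kappa$ neighbors in $S_\rho$. Thus $|K\cap S_\rho|\le2\kappa j/\delta$.

Each pair $\{v,\gamma(v)\}$ meets at most two others. We can therefore select at least $j/6$ disjoint pairs, none entirely frozen. These pairs disagree independently, each with probability at least $1/4$. The Chernoff bound completes the proof. ■

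**Proof of Theorem 8:** We use the Lovász Local Lemma [Alon and Spencer, 2016]. It applies to finitely many events determined by independent variables. It states that they can all be avoided if there are numbers $p_B\in[0,1)$ with $\Pr(B)\le p_B\prod(1-p_{B'})$, where the product runs over the other events sharing a variable with $B$.

Let $B$ depend on $n_B$ fluents. Put $\eta=\Delta^{-5}$ and $p_B=\Pr(B)\exp(\eta n_B)$. Since $1-p\ge\exp(-2p)$ for $0\le p\le1/2$, it suffices that the $p_B$ of the events involving any one fluent sum to at most $\eta/2$.

We forbid three kinds of event.

1. A site $u\ne\rho$ has load outside $[\,|S_u|/5,\ 3|S_u|/10\,]$. At most $\kappa$ fluents of $S_u$ are frozen, so the probability is $\exp(-\Omega(\delta))\le\Delta^{-40}$.
2. Two sites with a common neighbor have equal signatures in $m$, or in $m\oplus z$ for a fluent $z$ on which those signatures can depend. Each choice of sites and state is a separate event, and Lemma 8.1 applies to it.
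3. The event of Lemma 8.2 occurs for a given piece.

An event of the first two kinds depends on at most $\Delta^5$ fluents, and each fluent is involved in at most $\Delta^{20}$ such events. Their contribution is at most $3\Delta^{-20}\le\eta/4$.

An event of the third kind depends on the at most $2j$ fluents of $K\cup\gamma(K)$. Applying Lemma 7.1 to pieces and their inverses bounds the contribution by
$$\sum_{j\ge\delta/4}2\exp(\varepsilon j-j/192+2\eta j)=O(\exp(-\delta/1000))\le\eta/4.$$

So some $m$ avoids all the events. After at most one flip, $\rho$ has load at most 1, and every other site $u$ has load between 2 and $|S_u|/3$. Together with the absence of events of the second kind, this gives (a). Summing over the pieces of $\gamma$ gives (b). ■

**Proof of Theorem 9:** For all but finitely many $c$, the reward determines $|x|$ and hence $R_0(x)$. By Lemma 1.1, stochastic bisimilarity refines the coarsest equitable partition $E$ that has these two as block functions. The blocks of $E$ are closed under graph isomorphism.

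The function $R_0$ is a multilinear polynomial of degree at most $N/10$ in the fluents. If its values on graphs with at most $N/10$ edges depend only on $|x|$, Möbius inversion shows that this holds for all graphs. Suppose otherwise, and let $k\le N/10$ be least such that the $k$-edge graphs occupy more than one block of $E$. Clearly $k\ge2$. We show that $k=2$.

All graphs with $k-1$ edges share a block. So for each block $B$ of $k$-edge graphs, they all have the same number $n_B>0$ of one-edge extensions in $B$. More than half of the extensions of any such graph add an isolated edge, and these extensions are isomorphic to one another. Hence a single block $B_0$ contains every $k$-edge graph that has an isolated edge.

If $k\ge4$, every extension of a matching with $k-1$ edges has an isolated edge. Then $B_0$ is the only block of $k$-edge graphs, a contradiction.

If $k=3$, a two-edge matching has exactly four extensions without an isolated edge, and all four are paths. Any block $B\ne B_0$ therefore contains the three-edge paths and has $n_B=4$. But a two-edge path has $2(N-3)>4$ extensions to a three-edge path, again a contradiction.

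So $k=2$, and $E$ separates adjacent pairs of links from disjoint pairs. Summing over subsets shows that $e$ is a block function of $E$. Thus $E$ refines flip equivalence for the line graph of $K_N$. By the proof of Theorem 4, the classes of that equivalence are the orbits of $\mathrm{Aut}(K_N)$, which are the isomorphism classes of graphs. ■
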